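# The tail of the next-token distribution sets the cost of ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models predict through a softmax head whose embedding dimension $h$ is much smaller than the vocabulary size $d$. Zucchet, Lee and Linderman showed that representing all uniform distributions on $k$ tokens requires $h\ge 2k$, and used perplexity in place of $k$ for the non-uniform distributions of real text. We determine the cost of a narrow head for every distribution. For probabilities placed on random tokens and $h\le d^{1-\eta}$, we give an explicit formula for the smallest KL divergence that any head and any backbone can reach. The formula is tight up to constant factors in the loss and in $h$, and an additive error $d^{-A}$ for any fixed $A$. With $k$ likely tokens, the dimension needed for a fixed loss is of order $k$ without a tail, $k\log d$ with a geometric tail, and $k\log^2 d$ under label smoothing. Perplexity can misjudge this dimension by a power of $d$ in either direction. The lower bounds assume nothing about norms, margins or numerical precision.

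## 1 Introduction

The logits of a language model lie in a subspace of dimension about $h$, so most distributions over its vocabulary are out of its reach. This is the softmax bottleneck [2, 3]. Zucchet, Lee and Linderman [1] identified it as one root of a *curse of ambiguity*. They proved that all uniform distributions on $k$ tokens can be represented exactly when $h\ge 2k$, and that $h=O(k\log(d/k))$ suffices for a robust representation.

Two questions remain. Models are trained to minimize a loss, so one wants to know how many nats a given dimension costs. Real next-token distributions also have full support, so one needs to know what replaces $k$. The experiments of [1] use perplexity for this purpose. We answer both questions, and find that

> *the embedding dimension is set by the mass and the shape of the tail.*

We make three contributions.

- We determine the optimal loss of a softmax head for every next-token distribution, up to constants (Section 3).
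- We prove the lower bounds for arbitrary heads (Appendix B) and match them with two random constructions (Appendix C).
- We derive a $1/h$ scaling law that no head can beat, show that perplexity does not measure the curse, and identify the part of the curse that a different readout removes (Section 4).

## 2 The softmax bottleneck as an approximation problem

**Modeling ambiguity through profiles.** A *profile* is a probability vector $p_1\ge\dots\ge p_d\ge0$. A context assigns these probabilities to tokens through a uniformly random permutation $\pi$, so that its target is $p^\pi(\pi(j))=p_j$. We call $j$ the *rank* of the token $\pi(j)$. The random supports of [1] are the case $p_1=\dots=p_k=1/k$.

**From exact representation to loss.** As in [1], the backbone is ideal: it may output any embedding $z\in\mathbb R^h$ for each context. The head is shared between contexts. The best achievable loss is

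$$
\mathcal L(p,h)=\inf_{W\in\mathbb R^{d\times h},\;w_0\in\mathbb R^d}\ \mathbb E_\pi\ \inf_{z\in\mathbb R^h}\ D_{\rm KL}\big(p^\pi\,\big\|\,\mathrm{softmax}(Wz+w_0)\big).
$$

A lower bound on $\mathcal L$ applies to every network that ends in such a head, whatever its depth and however it is trained.

**Two statistics of the tail.** For $0\le k<d$, define

$$
\alpha_k=\sum_{j>k}p_j,\qquad \Delta_k=\sum_{j>k}p_j\log\frac{(d-k)\,p_j}{\alpha_k}.
$$

The first is the mass outside the top $k$ tokens. The second is the loss of a prediction that is exact on the top $k$ tokens and flat on the others. It is zero when $\alpha_k=0$.

## 3 The embedding-dimension root for arbitrary distributions

### 3.1 Optimal loss: every distribution pays for truncation and for interference

For real $0<h<d$, define the following minimum over integers $k$.

> **Law 1**
> $$\Phi(p,h)=\min_{0\le k\le h}\Big[\underbrace{\Delta_k}_{\text{truncation}}+\underbrace{\alpha_k\,\big(d^{k/h}-1\big)\log d}_{\text{interference}}\Big].$$

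**Theorem 1 (Optimal loss of a softmax head).** *For every $\eta\in(0,1)$ and $A\ge1$ there is a constant $C$ such that, for all $d\ge C$, all integers $1\le h\le d^{1-\eta}$ and every profile $p$,*

$$
\frac1C\,\Phi(p,Ch)-d^{-A}\ \le\ \mathcal L(p,h)\ \le\ \Phi(p,h/C)+d^{-A}.
$$

**Reading the formula.** A near-optimal model tracks the top $k$ tokens and gives up on the shape of the rest, which costs $\Delta_k$. Naming $k$ tokens takes about $k\log d$ nats, so each coordinate of the embedding must resolve about $d^{k/h}$ levels. This makes the logits of all other tokens fluctuate. Downward fluctuations are free when those tokens have probability zero, which is why $h=2k$ suffices in [1]. Otherwise they are charged in proportion to $\alpha_k$.

### 3.2 Embedding dimension: tails can take up most of the width

Inverting Law 1 gives the dimension needed to reach a loss $\varepsilon$.

> **Law 2**
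> $$h^\star(p,\varepsilon)=\min_{k:\ \Delta_k\le\varepsilon}\ \Bigg[\,k+\frac{k\log d}{\log\big(1+\frac{\varepsilon}{\alpha_k\log d}\big)}\Bigg].$$

The second term is read as zero when $\alpha_k=0$.

**Corollary 2 (Minimum dimension).** *In the setting of Theorem 1, let $\varepsilon\ge3d^{-A}$. If $h\ge C\,h^\star(p,\varepsilon/3)$, then $\mathcal L(p,h)\le\varepsilon$. If $\mathcal L(p,h)\le\varepsilon$, then $h\ge h^\star(p,2C\varepsilon)/(2C)$.*

Each coordinate thus behaves like a noisy channel whose noise level is the tail mass. Table 1 evaluates Law 2 on four families.

| Profile | Perplexity | Dimension needed for loss $\varepsilon$ |
|---|---|---|
| Uniform on $k$ tokens | $k$ | $k$ |
| Geometric, $p_j\propto e^{-j/k}$ | $k$ | $k\log d$ |
| Uniform on $k$ tokens with label smoothing $\alpha\in[\varepsilon/\log d,\,1/2]$ | $k^{1-\alpha}d^{\alpha}$ | $\alpha k\log^2 d\,/\,\varepsilon$ |
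| Zipf, $p_j\propto(k+j)^{-a}$ with $a>1$ fixed | $k$ | $k\log d\cdot(\log d/\varepsilon)^{1/(a-1)}$ |

**Table 1: Profiles of comparable perplexity need different dimensions.** Entries are tight up to constants, for $1/d\le\varepsilon\le1$, whenever the last column is at most $d^{1-2\eta}$. Label smoothing mixes in the uniform distribution on the vocabulary with weight $\alpha$.

**Relation to earlier bounds.** Rank arguments [2] and neighborly polytopes [1, 13] decide when the loss can be exactly zero. Narrow heads are also known to reproduce the probabilities of the most likely tokens [4, 5], but those results do not count the loss on the other tokens. Rauh [8] studies the worst-case divergence from an exponential family over all targets, which does not distinguish between profiles.

The closest quantitative results concern retrieval. Sharpening [6], Bangachev et al. [7] show that separating all $k$-sets with unit vectors and margin $\mu$ requires dimension $\Omega\big(k\log(d/k)/\log(1+2/(\mu\sqrt k))\big)$, and that $k\log(d/k)$ is the right order at the largest margin. There, as in the robust theorem of [1], limited precision is part of the model. In Law 2 the loss itself limits precision, and the required dimension can exceed $k\log d$ by an unbounded factor.

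**Proof strategy.** The weights are unconstrained, and the KL divergence penalizes very negative logits only linearly. There is therefore no given norm in which to pack embeddings. We measure volumes with Gibbs measures built from the loss instead.

For light tails, we give tokens random weights across many scales and compute in two ways the free energy needed to insert one token. For heavy tails, we add up the logits of many independent contexts, which amplifies a weak volume bound and produces the second factor $\log d$. The upper bounds use a Gaussian head when $k\log d\lesssim h$, and a hashed polynomial head otherwise.

## 4 Consequences for language models

### 4.1 Scaling: the loss decays as one over the dimension

Liu, Liu and Gore [9] observe that the loss of language models scales roughly as $1/h$, and explain this heuristically through overlaps between output embeddings. Width scaling laws have also been derived for random features under squared loss [10]. Theorem 1 gives a $1/h$ law for the cross-entropy of the best possible head.

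**Corollary 3 (One-over-width law).** *Let $p$ be uniform on $k$ tokens with label smoothing $\alpha\in[1/d,1/2]$. For large $d$ and $Ck\log d\le h\le d^{1-\eta}$, with constants depending only on $\eta$,*

$$
\mathcal L(p,h)\asymp\frac{\alpha\,k\log^2d}{h}.
$$

### 4.2 Measuring ambiguity: perplexity fails in both directions

**Corollary 4 (Perplexity).** *Fix $\eta$ and let $d$ be large. There is a profile of perplexity below $3$ with $\mathcal L(p,h)\gtrsim1$ for all $h\le d^{1-\eta}$. There is also a profile of perplexity at least $\sqrt d$ with $\mathcal L(p,h)\lesssim\log^2d/h$ for all such $h$.*

### 4.3 Readout: one extra scalar removes the interference

Monotone nonlinearities have been proposed as a remedy for the bottleneck [11, 12]. Let $\mathcal L_{\rm mon}(p,h)$ be the optimal loss when the prediction may be any positive nondecreasing function of the logits, chosen separately for each context and normalized to sum to one.

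**Proposition 5 (Monotone readouts).** *In the setting of Theorem 1, for a universal integer $C_0$,*

$$
\tfrac14\,\Delta_{C_0(h+2)}-\frac{C_0(h+2)}{2d}\ \le\ \mathcal L_{\rm mon}(p,h)\ \le\ \Delta_{\lfloor h/2\rfloor}.
$$

*The upper bound is reached by mixing a softmax with the uniform distribution, with a context-dependent weight.*

Truncation is thus a cost of low-dimensional logits, while interference is a cost of the exponential readout. Under label smoothing, the mixing weight brings the required dimension from $\alpha k\log^2d/\varepsilon$ down to $2k$.

## 5 Discussion

**When does the dimension matter?** The criterion $h\ge2k$, with $k$ the perplexity, suggests that a few thousand dimensions are ample for most contexts. Law 2 shows that this inference is not valid. In their OLMo experiments, the authors of [1] find the loss more strongly correlated with a thresholded support size than with perplexity. That agrees with a cost driven by the tail, although it is not a test of our formula.

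**What is not covered?** The lower bound averages over all placements of the profile. Language has structure, and a corpus has finitely many contexts, and both can make the problem easier. The upper bounds hold for any distribution of placements. We do not treat $h=d^{1-o(1)}$, our constants are too large for numerical predictions, and we do not address whether training finds the optimal head.

## References

[1] N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

[2] Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. ICLR, 2018.

[3] H.-S. Chang, A. McCallum. Softmax bottleneck makes language models unable to represent multi-mode word distributions. ACL, 2022.

[4] N. Godey, Y. Artzi. Lost in backpropagation: the LM head is a gradient bottleneck. arXiv:2603.10145, 2026.

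[5] R. Basri, D. Jacobs. The softmax bottleneck does not limit the probabilities of the most likely tokens. ICLR, 2026.

[6] O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

[7] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[8] J. Rauh. Optimally approximating exponential families. Kybernetika, 2013.

[9] Y. Liu, Z. Liu, J. Gore. Superposition yields robust neural scaling. NeurIPS, 2025.

[10] J. Enoch, E. Dohmatob. Exact scaling laws for a random-features bigram model. arXiv:2610.19281, 2026.

[11] S. Kanai, Y. Fujiwara, Y. Yamanaka, S. Adachi. Sigsoftmax: reanalysis of the softmax bottleneck. NeurIPS, 2018.

[12] O. Ganea, S. Gelly, G. Bécigneul, A. Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. ICML, 2019.

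[13] D. Gale. Neighborly and cyclic polytopes. Proc. Sympos. Pure Math., 1963.

[14] B. Bloom. Space/time trade-offs in hash coding with allowable errors. Commun. ACM, 1970.

[15] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. Machine Learning, 1999.

[16] A. Kalai, S. Vempala. Simulated annealing for convex optimization. Math. Oper. Res., 2006.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

[20] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist., 1964.

# Appendix

## Notation

| Symbol | Meaning |
|---|---|
| $L$ | $\log d$ |
| $u_S$, $u$ | uniform distribution on $S$, on $[d]$ |
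| $\nu(f)$ | mean of $f$ under $\nu$ |
| $\Psi(a,b)$ | $a\log(a/b)-a+b$, with $\Psi(0,b)=b$ |
| $\phi(t)$ | $e^t-1-t$ |
| $\log_+$ | positive part of the logarithm |
| $n$, $N$ | $h+2$ and $C_0n$, with $C_0$ fixed in Appendix A.2 |
| $\theta$, $\tau$ | $\eta/8$ and $\eta/(4A+12)$ |

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\eta$ and $A$, and $d$ is large in terms of these. We often use $N\le3C_0d^{1-\eta}$.

## A Preliminaries

### A.1 The divergence of a single token

For every positive vector $q$, the inequality $\log t\le t-1$ gives

$$
D_{\rm KL}\big(p\,\big\|\,q/\|q\|_1\big)\le\sum_j\Psi(p_j,q_j),\tag{1}
$$

with equality if $\|q\|_1=1$. We use four elementary properties.

- **(P1)** $\Psi(a,b)\ge(\sqrt a-\sqrt b)^2$, and hence $b\le2a+2\Psi(a,b)$. Moreover, $\Psi$ increases when either argument moves away from the other.
- **(P2)** The sum $\sum_{j\in I}\Psi(p_j,m)$ is minimized when $m$ is the mean of $p_j$ over $I$. Thus $\Delta_k=\min_m\sum_{j>k}\Psi(p_j,m)$. Also $\Delta_k\le\alpha_kL$.
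- **(P3)** If $m/2\le a\le2m$, then $\Psi(m,b)\lesssim\Psi(a,b)+\Psi(a,m)$.
- **(P4)** If $|\log(b/m)|\le\frac12\min(1,|\log(a/m)|)$, then $\Psi(a,m)\lesssim\Psi(a,b)$.

The first two are standard. For (P3), write $\Psi(a,b)=a\,\phi(\log(b/a))$ and set $s=\log(a/m)$, $t=\log(b/a)$. Then

$$
\phi(s+t)=e^s\phi(t)+(e^s-1)t+\phi(s).
$$

For $|s|\le\log2$ we have $\phi(s)\asymp\phi(-s)\asymp s^2$ and $|st|\le s^2+\min(t^2,|t|)\lesssim s^2+\phi(t)$, which proves the claim.

For (P4), write $\Psi(a,b)=b\,\psi(\log(a/b))$ with $\psi(t)=te^t-e^t+1$. This function is of order $t^2$ on $[-2,2]$, of order $1$ below $-1/2$, and of order $te^t$ above $1/2$.

### A.2 Random sets of tokens

Let $S$ be a uniform $s$-subset of a finite set, and let $\nu$ be the empirical distribution of $s$ independent uniform draws from the same set. For every convex $F$, Hoeffding's comparison [17] states that

$$
\mathbb EF(u_S)\le\mathbb EF(\nu).\tag{2}
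$$

Indeed, completing the support of $\nu$ at random to an $s$-set $S$ gives $\mathbb E[\nu\mid S]=u_S$.

Let $V\subseteq\mathbb R^d$ be a subspace of dimension $n$ that contains the constants. Let $\mathcal H$ be the family of sets $\{x:\ell(x)>0\}$ with $\ell\in V$. It has VC dimension at most $n$, and contains all strict and non-strict sublevel and superlevel sets of elements of $V$. For $s$ independent uniform tokens, $\mathbb E\sup_{H\in\mathcal H}|\nu(H)-u(H)|$ is at most a universal constant times $\sqrt{n/s}$ [18, Theorem 8.3.23]. We fix a universal integer $C_0\ge201$ such that, with $N=C_0n$,

$$
\mathbb E\sup_{H\in\mathcal H}|\nu(H)-u(H)|\le\frac1{100}\qquad\text{for all }s\ge N-1.\tag{3}
$$

By (2), this also holds when $\nu$ is uniform on a random $s$-set, or is the average of the uniform distributions on independent random sets of equal size and total size $s$.

## B Theoretical results regarding the lower bound

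### B.1 Setup and reduction to two regimes

Fix a head and an embedding for each permutation. Let $q_j$ be the predicted probability of the token $\pi(j)$, and set

$$
D=\sum_j\Psi(p_j,q_j),\qquad \varepsilon=\mathbb ED+d^{-A}.
$$

Let $V$ be a subspace of dimension $n=h+2$ containing the columns of $W$, the bias and the constants. For each $\pi$, every function on tokens of the form $\pi(j)\mapsto c_1\log q_j+c_2$ belongs to $V$.

Since $\Phi(p,\cdot)$ is nonincreasing, the lower bound of Theorem 1 follows from the next two propositions by taking the infimum over heads and embeddings.

**Proposition 6 (Light tails).** *For every $C_1\ge1$ there is $C=C(\eta,A,C_1)$ such that, if $d\ge C$ and $\alpha_NL\le C_1\varepsilon$, then $\Phi(p,Ch)\le C\varepsilon$.*

**Proposition 7 (Heavy tails).** *There are $C_1\ge1$ and $C$, depending on $\eta$ and $A$, such that if $d\ge C$ and $\alpha_NL>C_1\varepsilon$, then $\Phi(p,Ch)\le C\varepsilon$.*

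### B.2 Light tails

The following lemma lower bounds the weighted cost of raising random tokens to a common level $\beta$. Its proof comes after that of the proposition.

**Lemma 8 (Cost of raising tokens).** *Let $K=\{\ell\in V:u(e^\ell)\le1\}$, $\beta\ge5$ and $g_\ell=(\beta-\ell)_+$. For $v\in\mathbb R_+^d$, define*

$$
G(v)=\mathbb E_\pi\inf_{\ell\in K}\sum_jv_j\,g_\ell(\pi(j)).
$$

*If $N\le d/2$, then*

$$
G(p)\ge\frac{\beta}{60C_0}\,\min_{0\le k<N}\alpha_k\exp\Big(\frac{k\beta}{60N}\Big).
$$

*Proof of Proposition 6.* In this proof, constants may also depend on $C_1$.

**Step 1: Turn predictions into elements of $K$.** Fix $\pi$ and put $\varepsilon'=D+\varepsilon$. For large $d$ we have $\alpha_N\le\varepsilon$, so (P1) gives $\sum_{j>N}q_j\le2\varepsilon'$. Use $q_j/\varepsilon'\le d^A$ on the first $N$ ranks and Jensen's inequality on the others:

$$
\frac1d\sum_j\Big(\frac{dq_j}{\varepsilon'}\Big)^\tau\le\frac Nd\,d^{\eta/4}+2^\tau\le3.
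$$

Hence $\ell(\pi(j))=\tau\log(dq_j/\varepsilon')-\log3$ defines an element of $K$. With $\beta=\tau\eta L/2-\log3$ and $\lambda=\varepsilon'd^{\eta/2-1}$, we have $g_\ell(\pi(j))=\tau\log_+(\lambda/q_j)$.

**Step 2: Bound $G(p)$.** The definition of $\Psi$ gives

$$
p_j\log_+(\lambda/q_j)\le\Psi(p_j,q_j)+p_j\log_+(e\lambda/p_j).
$$

We use the inequality $a\log_+(eb/a)\le b$. For $j\le N$, the last term is at most $\lambda$, and $N\lambda\le\varepsilon'$. For $j>N$, it is at most $p_jL+\varepsilon'/d$. Therefore

$$
\sum_jp_j\,g_\ell(\pi(j))\le D+2\varepsilon'+\alpha_NL,
$$

and taking expectations gives $G(p)\lesssim\varepsilon$.

**Step 3: Conclude.** Since $\beta\asymp L$, Lemma 8 yields $k<N$ with $\alpha_kL\,e^{k\beta/(60N)}\lesssim\varepsilon$. Choose $C$ with $Ch\ge60NL/\beta$, which also ensures $k\le Ch$. As $\Delta_k\le\alpha_kL$, we get $\Phi(p,Ch)\le\alpha_kL\,d^{k/(Ch)}\lesssim\varepsilon$. ∎

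*Proof of Lemma 8.* Replace $K$ by $K\cap\{\|\ell\|_\infty\le R\}$ with $R\ge2$. This is a compact convex set with nonempty interior in $V$. There are finitely many permutations, so the lemma for $K$ follows by letting $R\to\infty$.

Put $\gamma=\beta/(30N)$ and $\Gamma=\min_{k<N}\alpha_ke^{k\gamma/2}$. The claim is that $G(p)\ge n\gamma\Gamma/2$. Suppose that it fails, so that in particular $\Gamma>0$.

**Step 1: $G$ is monotone in tail sums.** The function $G$ is concave, symmetric, homogeneous of degree one and nondecreasing. Let $v,v'$ be nonincreasing vectors with $\sum_{j>k}v_j\le\sum_{j>k}v'_j$ for all $k\ge0$. Increase $v_1$ until the totals agree. The resulting vector majorizes $v'$, so $v'$ is a convex combination of its permutations [19]. Hence $G(v)\le G(v')$.

**Step 2: Replace the profile by random weights.** Let $t_1,\dots,t_N$ be independent and uniform on $[0,\beta]$, and independent of $\pi$. Set

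$$
v_i=e^{-t_i},\qquad x_i=\pi(i),\qquad \mathcal E(\ell)=\sum_{i\le N}v_i\,g_\ell(x_i).
$$

Let $\mathcal G$ be the event that, for every $j$, the $j$-th smallest of $t_1,\dots,t_N$ is at least $(j-1)\gamma$. Let $\mathcal G'$ be the event that, for every $j$, the $j$-th smallest of $t_2,\dots,t_N$ is at least $j\gamma$. Then $\mathcal G'\subseteq\mathcal G$, and

$$
1-\mathbb P(\mathcal G')\le\sum_{j\ge1}\binom Nj\Big(\frac{j}{30N}\Big)^j\le\sum_{j\ge1}\Big(\frac e{30}\Big)^j\le\frac1{10}.
$$

Let $\bar v=\mathbb E[\mathbf 1_{\mathcal G}\,v^\downarrow]$, where $v^\downarrow$ is $v$ sorted in decreasing order and padded with zeros. Its total is at most $N/\beta\le1/\gamma$. For $k\ge1$,

$$
\sum_{j>k}\bar v_j\le\frac{e^{-k\gamma}}{1-e^{-\gamma}}\le\frac{1+\gamma}{\gamma}\,e^{-k\gamma}\le\frac2\gamma\,e^{-k\gamma/2},
$$

and the left side vanishes for $k\ge N$. All tail sums of $\bar v$ are thus at most those of $2p/(\gamma\Gamma)$. By concavity and Step 1,

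$$
\mathbb E\big[\mathbf 1_{\mathcal G}\min_K\mathcal E\big]\le G(\bar v)\le\frac{2G(p)}{\gamma\Gamma}\le n.\tag{4}
$$

**Step 3: Inserting a token costs little free energy.** Let $Z=\int_Ke^{-\mathcal E}$, and let $\langle\cdot\rangle$ be the mean under the density $e^{-\mathcal E}/Z$. A convex energy satisfies

$$
\langle\mathcal E\rangle\le\min_K\mathcal E+n.\tag{5}
$$

This is a standard fact (see [16]). Contracting $K$ toward a minimizer by a factor $1/s$ shows that $\int_Ke^{-s(\mathcal E-\min\mathcal E)}\ge s^{-n}\int_Ke^{-(\mathcal E-\min\mathcal E)}$ for $s\ge1$, and differentiating at $s=1$ gives (5).

The pairs $(t_i,x_i)$ are exchangeable and $\mathcal G$ is symmetric in them. So (4) and (5) give

$$
\mathbb E\big[\mathbf 1_{\mathcal G'}\langle v_1g_\ell(x_1)\rangle\big]\le\frac1N\,\mathbb E\big[\mathbf 1_{\mathcal G}\langle\mathcal E\rangle\big]\le\frac{2n}N\le\frac1{100}.
$$

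Now $\langle v_1g_\ell(x_1)\rangle=\partial_{t_1}\log Z\ge0$, and $\mathcal G'$ does not depend on $t_1$. Write $Z_0$ and $Z_\beta$ for the values of $Z$ at $t_1=0$ and $t_1=\beta$. Integrating over $t_1$,

$$
\mathbb E\big[\mathbf 1_{\mathcal G'}\log(Z_\beta/Z_0)\big]\le\beta/100.\tag{6}
$$

**Step 4: Inserting a token costs almost $\beta$.** Let $\mathcal E'$, $Z'$ and $\langle\cdot\rangle'$ be defined without the term $i=1$. Given all other variables, $x_1$ is uniform on at least $d/2$ tokens.

We have $Z_0/Z'\le e^{-\beta}\langle e^{\ell(x_1)}\rangle'$, whose expectation is at most $2e^{-\beta}$ by the definition of $K$. So $Z_0/Z'\le20e^{-\beta}$ with probability at least $0.9$.

Next, let $H_\ell=\{x:g_\ell(x)>e^\beta\}\in\mathcal H$. Each $i\ge2$ with $x_i\in H_\ell$ contributes at least $1$ to $\mathcal E'(\ell)$. Since $\mathcal E'\le\mathcal E$, (4) and (5) give $\mathbb E[\mathbf 1_{\mathcal G'}\langle\mathcal E'\rangle']\le2n$. Applying (3) to $x_2,\dots,x_N$,

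$$
\mathbb E\big[\mathbf 1_{\mathcal G'}\langle\mathbf 1\{x_1\in H_\ell\}\rangle'\big]\le2\,\mathbb E\big[\mathbf 1_{\mathcal G'}\langle u(H_\ell)\rangle'\big]\le2\Big(\frac{2n}{N-1}+\frac1{100}\Big)\le0.04.
$$

Whenever $\langle\mathbf 1\{x_1\in H_\ell\}\rangle'\le1/2$, we have $Z_\beta/Z'\ge1/(2e)$. By Markov's inequality, the probability that $\mathcal G'$ holds and this condition fails is at most $0.08$.

With probability at least $0.7$, therefore, $\mathcal G'$ holds and $\log(Z_\beta/Z_0)\ge\beta-\log(40e)$. The integrand in (6) is nonnegative, so $0.7(\beta-\log(40e))\le\beta/100$. This is false for $\beta\ge5$. ∎

### B.3 Heavy tails

We need three lemmas, which we prove in Appendix B.4. The first says that a head cannot fit the bulk of the profile. The other two limit how many random tokens it can move away from the bulk, by a large and by a small amount.

**Lemma 9 (The bulk).** *Let $M=\{N+1,\dots,d-N\}$ and let $m$ be the mean of $p_j$ over $M$. Then $\sum_{j\in M}\Psi(p_j,m)\le4\,\mathbb ED$. This holds for any positive predictions whose sublevel and superlevel sets lie in $\mathcal H$.*

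**Lemma 10 (Large moves).** *Fix a set $U$ of tokens, let $S$ be a uniform $s$-subset of $U$, and put $J(\ell)=\log u_U(e^\ell)-u_U(\ell)$. For every integer $r\ge1$,*

$$
\mathbb E\sup_{\ell\in V}\big[u_S(\ell)-u_U(\ell)-2rJ(\ell)\big]\le\frac{2(n+1)}{rs}.
$$

**Lemma 11 (Small moves).** *Let $S$ be a uniform $s$-subset of $[d]$ with $1\le s\le2N$, and let $\ell$ be a random element of $V$ that may depend on $S$. If $\mathbb E\,u_S(\{|\ell|\ge1\})\ge1/2$, then*

$$
s\le\frac{15N}{d}\ \mathbb E\sum_x\min(\ell(x)^2,1).
$$

*Proof of Proposition 7.* Write $\alpha=\alpha_N$ and $\kappa=\varepsilon/\alpha<L/C_1$. Implicit constants in this proof do not depend on $C_1$. The profile is sorted, so $m|M|\ge\alpha/2$. It follows that

$$
d^{-A-2}\le\frac{\alpha}{2d}\le m\le\frac{2\alpha}d.
$$

Put $\ell_j=\log(q_j/m)$. We will find $k\lesssim n\kappa/L^2$ with $\sum_{j>k}\Psi(p_j,m)\lesssim\varepsilon$ and $\alpha_k\lesssim\alpha$.

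**Step 1: Find many ranks with nearly constant predictions.** We claim that there are $M'\subseteq M$ and $m'>0$ with

$$
|M'|\ge d^{1-\theta},\qquad d^{-\theta}\le\frac{m'}m\le d^\theta,\qquad\frac1{|M'|}\sum_{j\in M'}\mathbb E\,\phi\Big(\log\frac{q_j}{m'}\Big)\lesssim\kappa.\tag{7}
$$

Recall that $\phi(\log(q_j/m'))=\Psi(m',q_j)/m'$.

Suppose first that $\kappa\le1/200$. Take $m'=m$ and $M'=\{j\in M:m/2\le p_j\le2m\}$. Every other rank of $M$ has $\Psi(p_j,m)\ge0.15\,m$, so Lemma 9 gives $|M'|\ge|M|/2$. The last bound in (7) follows from (P3) and Lemma 9.

Suppose now that $\kappa>1/200$. Draw $j\in M$ with probability proportional to $p_j$. By Lemma 9, $\log(p_j/m)$ has mean at most $8\kappa$, and its negative part has mean at most $1/e$. Hence three quarters of the mass of $M$ lies on ranks with $|\log(p_j/m)|=O(\kappa)$. These ranks meet $O(\kappa)$ of the classes

$$
M_i=\{j\in M:2^i\le p_j/m<2^{i+1}\}.
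$$

Call a class good if $\sum_{M_i}\mathbb E\Psi(p_j,q_j)\le8\kappa\sum_{M_i}p_j$. The other classes have total mass at most $\alpha/8$, which is at most a quarter of the mass of $M$. Some good class with $|i|=O(\kappa)$ therefore carries a fraction $\gtrsim1/\kappa$ of the mass of $M$.

Take it as $M'$, with $m'=2^im$. Then $|M'|\ge|M|\,e^{-O(\kappa)}$, so the first two bounds in (7) hold once $C_1$ is large. The third follows from (P3), goodness, and $\Psi(p_j,m')\le m'\lesssim\kappa m'$ on $M'$.

**Step 2: Few ranks are raised high.** Let $I=\{j\le N:\mathbb E\ell_j\ge2\theta L\}$ and $s=|I|$, and suppose $s\ge1$. Define

$$
f(\pi(j))=f_j=\tau\log(q_j/m'),\qquad S=\pi(I),\qquad U=\pi(I\cup M'),\qquad\lambda=\mathbb E\,u_U(\phi(f)).
$$

For $j\in I$ we have $\mathbb Ef_j\ge\tau\theta L$ and $e^{f_j}\le d^{\eta/4}$, so $\mathbb E\phi(f_j)\le d^{\eta/4}$. Using $\phi(\tau t)\le\phi(t)$ and (7) on $M'$,

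$$
0<\lambda\le O(\kappa)+s\,d^{\eta/4+\theta-1}\le O(\kappa)+s/N.
$$

We have $J(f)\le u_U(\phi(f))$, and $u_U(f)\le1+u_U(\phi(f))$ because $2t\le e^t$. Conditionally on $U$, the set $S$ is a uniform $s$-subset of $U$. Apply Lemma 10 with $r=\lceil\sqrt{(n+1)/(s\lambda)}\,\rceil$ and average over $U$:

$$
\tau\theta L\le\mathbb E\,u_S(f)\le1+3\lambda+4\sqrt{\frac{(n+1)\lambda}s}\le8+O(\kappa)+O\Big(\sqrt{\frac{n\kappa}s}\Big).
$$

Choose $C_1$ so large that $8+O(\kappa)\le\tau\theta L/2$. Then, for a constant $C_2$,

$$
|I|\le k:=\lfloor C_2\,n\kappa/L^2\rfloor\le N.
$$

Call a rank $j\le N$ *strong* if $p_j\ge md^{3\theta}$. A strong rank outside $I$ satisfies

$$
\mathbb E\Psi(p_j,q_j)\ge p_j\big(\log(p_j/m)-\mathbb E\ell_j-1\big)\ge p_j(\theta L-1).
$$

Since $|I|\le k$ and $p$ is sorted, and since $\Psi(p_j,m)\le(A+2)Lp_j$ for strong ranks,

$$
\sum_{j>k,\ j\text{ strong}}p_j\lesssim\frac\varepsilon L,\qquad\sum_{j>k,\ j\text{ strong}}\Psi(p_j,m)\lesssim\varepsilon.\tag{8}
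$$

**Step 3: The remaining ranks.** Let $R$ be the set of ranks outside $M$ that are not strong. There are at most $2N$ of them, and all have $p_j<md^{3\theta}$. We show that $X:=\sum_{j\in R}\Psi(p_j,m)\lesssim\varepsilon$.

Let $Y=\mathbb E\sum_j\min(\ell_j^2,1)$. By (P1),

$$
m\min(\ell_j^2,1)\lesssim\min\big(m,(\sqrt{q_j}-\sqrt m)^2\big)\lesssim\Psi(p_j,q_j)+\min\big(m,\Psi(p_j,m)\big).
$$

Sum over $j$ and use Lemma 9, (8) and $km\lesssim\varepsilon$. This gives $mY\lesssim\varepsilon+X$.

For $j\in R$ put $y_j=\min(1,|\log(p_j/m)|)$, so that $\Psi(p_j,m)\lesssim d^{4\theta}my_j^2$. The ranks with $y_j\le d^{-A}$ contribute $O(\varepsilon)$ to $X$. Split the others into $O(L)$ classes $\{w<y_j\le2w\}$, with $w=\frac12,\frac14,\dots$. Within a class, call $j$ *moved* if $\mathbb P(|\ell_j|\ge w/2)\ge1/2$.

- A rank that is not moved has $\Psi(p_j,m)\lesssim\mathbb E\Psi(p_j,q_j)$, by (P4).
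- Apply Lemma 11 to the tokens of the moved ranks and the function $\pi(j)\mapsto2\ell_j/w$. A class has at most $60NY/(dw^2)$ moved ranks, so together they contribute $O(d^{4\theta}mYN/d)$ to $X$.

As $4\theta=\eta/2$, we obtain $X\lesssim\varepsilon+Ld^{-\eta/2}(\varepsilon+X)$. For large $d$ this gives $X\lesssim\varepsilon$.

**Step 4: Conclude.** Lemma 9, (8) and Step 3 give $\Delta_k\le\sum_{j>k}\Psi(p_j,m)\lesssim\varepsilon$. By (8),

$$
\alpha_k\le\alpha+Nmd^{3\theta}+O(\varepsilon/L)\lesssim\alpha.
$$

Choose $C$ with $Ch\ge C_2n$. Then $kL/(Ch)\le\kappa/L\le1$, and therefore

$$
\alpha_kL\big(d^{k/(Ch)}-1\big)\le2\alpha_k\kappa\lesssim\varepsilon.\qquad∎
$$

### B.4 Proofs of the three lemmas

*Proof of Lemma 9.* Let $m_0$ be a median of $q_j$ when both $\pi$ and $j$ are uniform. For any set $I$ of $N$ ranks, $\pi(I)$ is a uniform $N$-set of tokens. So (3) gives

$$
\frac1N\sum_{j\in I}\mathbb P(q_j>m_0)\le\frac12+\frac1{100}.
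$$

Hence fewer than $N$ ranks have $\mathbb P(q_j>m_0)>3/4$. By (P1), every other rank with $p_j>m_0$ has $\mathbb E\Psi(p_j,q_j)\ge\Psi(p_j,m_0)/4$. Among the ranks with $p_j>m_0$, the largest values of $\Psi(p_j,m_0)$ come first. Thus

$$
\sum_{j>N,\ p_j>m_0}\Psi(p_j,m_0)\le4\sum_{p_j>m_0}\mathbb E\Psi(p_j,q_j).
$$

The symmetric argument bounds the sum over $j\le d-N$ with $p_j<m_0$. Adding the two gives $\sum_{j\in M}\Psi(p_j,m_0)\le4\,\mathbb ED$, and (P2) lets us replace $m_0$ by $m$. ∎

*Proof of Lemma 10.* Restrict all functions to $U$, and write $\mu=u_U$. By (2), we may replace $u_S$ by the empirical distribution $\nu$ of $s$ independent draws from $\mu$.

**Step 1: A volume bound.** We show that for any space $V'$ of dimension at most $n'$, and the empirical distribution $\bar\nu$ of $t$ independent draws,

$$
\mathbb E\sup_{\ell\in V'}\big[\bar\nu(\ell)-\mu(\ell)-2J(\ell)\big]\le2n'/t.\tag{9}
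$$

The argument adapts the contraction used for universal portfolios [15]. The bracket is invariant under adding constants, so we may assume that $\mu(\ell)=0$ on $V'$. Then $J(\ell)=\log\mu(e^\ell)\ge\max\ell-\log|U|$ is convex and grows at least linearly.

The concave function $F(\ell)=t(\bar\nu(\ell)-2J(\ell))$ is at most $t(\log|U|-J(\ell))$. So $e^F$ is integrable and $F$ has a maximizer $\ell^*$. Substituting $(\ell+\ell^*)/2$ for $\ell$ gives

$$
\int_{V'}e^F\ge2^{-n'}e^{F(\ell^*)/2}\int_{V'}e^{F/2}.
$$

For fixed $\ell$ we have both $\mathbb Ee^{F(\ell)}=e^{-tJ(\ell)}$ and $\mathbb EF(\ell)/2=-tJ(\ell)$. Concavity of the logarithm and convexity of $F\mapsto\log\int e^F$ then give

$$
\mathbb E\log\int e^F\le\log\int e^{-tJ}\le\mathbb E\log\int e^{F/2}.
$$

Hence $\mathbb EF(\ell^*)\le2n'\log2$, which implies (9).

**Step 2: Amplification.** Let $\ell\in V$ be any function of $\nu$, normalized so that $\mu(e^\ell)=1$. Then $\lambda:=\mathbb EJ(\ell)=-\mathbb E\mu(\ell)$. Put $c(x)=\log\mathbb Ee^{\ell(x)}$. Subtracting $c$ amounts to one step of Sinkhorn scaling [20]. Since $\mu(e^c)=1$, we have $\mu(c)\le0$.

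Take independent copies $(\nu_i,\ell_i)$ for $i\le r$, and define

$$
\bar\nu=\frac1r\sum_i\nu_i,\qquad\bar\ell=\sum_i(\ell_i-c)\in V+\mathbb Rc.
$$

By independence, $\mathbb Ee^{\bar\ell(x)}=1$ for every $x$, so $\mathbb E\log\mu(e^{\bar\ell})\le0$. Also $-\mathbb E\mu(\bar\ell)=r\lambda+r\mu(c)\le r\lambda$. Thus $\mathbb EJ(\bar\ell)\le r\lambda$.

Each $\nu_i-\mu$ has mean zero and is independent of the other copies. The cross terms therefore vanish, and $\mathbb E(\bar\nu-\mu)(\bar\ell)=\mathbb E(\nu-\mu)(\ell)$. Applying (9) to the deterministic space $V+\mathbb Rc$, with $t=rs$, gives

$$
\mathbb E(\nu-\mu)(\ell)-2r\lambda\le\frac{2(n+1)}{rs}.
$$

Taking the supremum over the choice of $\ell$ proves the lemma. ∎

*Proof of Lemma 11.* Let $r=\lceil N/s\rceil\le3N/s$. Take independent copies $(S_i,\ell_i)$ and independent uniform signs $\sigma_i$, for $i\le r$. Set

$$
\bar\ell=\sum_i\sigma_i\ell_i,\qquad\bar\nu=\frac1r\sum_iu_{S_i},\qquad E=\{|\bar\ell|\ge1\}.
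$$

If $|\ell_i(x)|\ge1$, at least one of the two values of $\sigma_i$ puts $x$ in $E$. Hence $\mathbb E\bar\nu(E)\ge1/4$.

Given the $\ell_i$, Chebyshev's inequality bounds the probability that $x\in E$ by $\min(1,\sum_i\ell_i(x)^2)\le\sum_i\min(1,\ell_i(x)^2)$. The set $E$ is a disjoint union of two members of $\mathcal H$, and $rs\ge N$. So (3) gives

$$
\frac14\le\frac rd\,\mathbb E\sum_x\min(\ell(x)^2,1)+\frac2{100},
$$

and the claim follows from $r\le3N/s$. ∎

## C Theoretical results regarding the upper bound

Both constructions have independent, identically distributed rows and no bias. The expected loss over the head is then the same for every placement, so we take $\pi$ to be the identity. If a construction fails, we use the zero embedding, whose loss is at most $L$. Put $B=A+3$, $\delta=d^{-B}$, $\tilde p_j=\max(p_j,\delta)$ and $c_0=1/(17(B+1)^2)$.

**Proposition 12 (Gaussian head).** *If $1\le k\le c_0h/L$, a standard Gaussian head has expected loss at most $\Delta_k+\alpha_kkL^2/(2c_0h)+d^{-A}$.*

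**Proposition 13 (Hashed polynomial head).** *If $c_0h/L<k\le h/136$, there is a random head with expected loss at most $\alpha_kL\,e^{O(kL/h)}+d^{-A}$.*

*Proof of the upper bound in Theorem 1.* Take $C\ge136$ large, and let $k$ attain $\Phi(p,h/C)$. If $k=0$, the uniform prediction has loss $\Delta_0$. If $0<kL/h\le c_0$, use Proposition 12 and $d^{Ck/h}-1\ge CkL/h$. If $kL/h>c_0$, use Proposition 13 and $e^{O(kL/h)}\le e^{CkL/h}-1$. ∎

**Gaussian interpolation.** Both propositions use the following fact. Let $Q\in\mathbb R^{d\times h_1}$ be standard Gaussian, $k\le h_1/2$ and $y\in\mathbb R^k$. Let $z$ be the least-norm solution of $(Qz)_j=y_j$ for $j\le k$. By rotation invariance, $\|z\|^2$ is distributed as $\|y\|^2/\chi^2_v$ with $v=h_1-k+1\ge h_1/2$. The Chernoff bound $\mathbb P(\chi^2_v\le\xi v)\le(e\xi)^{v/2}$ shows that, with probability at least $1-\delta$,

$$
\|z\|^2\le\frac6{h_1}\,e^{4BL/h_1}\,\|y\|^2.\tag{10}
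$$

Given the first $k$ rows, each remaining coordinate of $Qz$ is $\mathcal N(0,\|z\|^2)$.

*Proof of Proposition 12.* Let $m=\max(\alpha_k/(d-k),\delta)$ and $\sigma^2=kL^2/(c_0h)\le L$. Interpolate $y_j=\log(\tilde p_j/m)+\sigma^2/2$ with $h_1=h$. Since $|y_j|\le(B+1)L$ and $4BL/h\le1$, (10) gives $\|z\|\le\sigma$.

Apply (1) to $q_j=m\exp((Qz)_j-\sigma^2/2)$. For $j\le k$ we have $q_j=\tilde p_j$, so $\Psi(p_j,q_j)\le\delta$. For $j>k$, conditionally on the first $k$ rows, $\mathbb Eq_j\le m$ and $\mathbb E\log q_j=\log m-\sigma^2/2$. Therefore

$$
\sum_{j>k}\mathbb E\Psi(p_j,q_j)\le\sum_{j>k}\Psi(p_j,m)+\frac{\alpha_k\sigma^2}2\le\Delta_k+d\delta+\frac{\alpha_k\sigma^2}2.
$$

The last step uses $\partial_b\Psi(a,b)\le1$. Including the failure event, the error terms sum to at most $(2d+L)\delta\le d^{-A}$. ∎

*Proof of Proposition 13.* We combine Gale's polynomials [13] with the repeated hashing of a Bloom filter [14]. Let $C_3=\max(544B,3/c_0)$, and set

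$$
s=\lceil C_3kL/h\rceil\ge3,\qquad r=\lceil4BL/s\rceil,\qquad t=\min(k,8s).
$$

Note that $s\asymp kL/h$.

**Step 1: The head.** In each of $r$ independent rounds, give every token $x$ a uniform bucket among $\lceil k/s\rceil$ and an independent uniform point $\omega_x$ on the complex unit circle. Each bucket has $2t+1$ coordinates. In those of its own bucket, $x$ stores $1$ and the real and imaginary parts of $\omega_x,\dots,\omega_x^t$. It stores zeros elsewhere.

One round uses at most $34k$ coordinates, so all rounds use at most $34k(1+4BL/s)\le h/2$. The remaining $h_1\ge h/2$ coordinates are standard Gaussian.

**Step 2: A filter for the top tokens.** In round $i$, let $T_x$ be the set of tokens $j\le k$ in the bucket of $x$. Define

$$
f_i(x)=\prod_{j\in T_x}|\omega_x-\omega_j|^2\quad\text{if }|T_x|\le t,\qquad f_i(x)=0\quad\text{otherwise}.
$$

On each bucket this is a trigonometric polynomial of degree at most $t$, so it is a linear function of the stored coordinates. It vanishes for $x\le k$, and $0\le f_i\le4^{8s}$.

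Fix $x>k$. The size $|T_x|$ is binomial with mean at most $s$, so it exceeds $t$ with probability at most $e^{(e-1)s-8s}\le e^{-6s}$. Otherwise, $\mathbb E|1-\omega|^{-1/2}\le\sqrt2$ gives $\mathbb Ef_i(x)^{-1/4}\le16^s$, conditionally on the buckets. By Markov's inequality,

$$
\mathbb P\big(f_i(x)<e^{-20s}\big)\le e^{-6s}+16^se^{-5s}\le e^{-s}.
$$

Let $f=\frac1r\sum_if_i$. For $f(x)<\frac12e^{-20s}$, the event above must occur in more than half of the rounds. This has probability at most $2^re^{-rs/2}\le e^{-rs/4}\le\delta$.

**Step 3: Set the logits.** Interpolate $y_j=\log\tilde p_j$ with the Gaussian coordinates. By (10) and a Gaussian tail bound, with probability at least $1-(2d+1)\delta$, all $x>k$ satisfy

$$
|(Qz)_x|\le\sqrt{2BL}\,\|z\|\le\Lambda,
$$

for a deterministic $\Lambda=Le^{O(s)}$. Take the logits

$$
\log q=Qz-2e^{20s}(\Lambda+BL)\,f.
$$

Outside an event of probability at most $4d\delta$, we have $q_j=\tilde p_j$ for $j\le k$, and $-Le^{O(s)}\le\log q_j\le-BL$ for $j>k$. Since $\Psi(p_j,q_j)\le p_j\log(1/q_j)+q_j$, (1) bounds the loss by $\alpha_kLe^{O(s)}+d\delta$. The failure event adds at most $4dL\delta$, and $d\delta+4dL\delta\le d^{-A}$. ∎

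## D Proofs of the consequences

*Proof of Corollary 2.* If $h'>0$ and $h'\ge h^\star(p,\varepsilon)$, the minimizing $k$ is at most $h'$ and makes both terms of Law 1 at most $\varepsilon$. So $\Phi(p,h')\le2\varepsilon$.

Conversely, suppose that $\Phi(p,h')\le\varepsilon$. The minimizing $k$ has $\Delta_k\le\varepsilon$ and makes both terms of Law 2 at most $h'$. So $h^\star(p,\varepsilon)\le2h'$. Now apply Theorem 1. ∎

*Entries of Table 1.* Take $A=2$, and write $j$ for the index in Law 2. Only $j\le d^{1-\eta}$ can matter. The estimates below are unchanged when $\varepsilon$ is multiplied by a constant, so Corollary 2 applies.

- **Uniform, with or without smoothing.** For $j<k/2$, a mass of at least $1/4$ remains on at most $k$ tokens, so $\Delta_j\gtrsim L$. For $j\ge k/2$ we have $\alpha_j\ge\alpha/2$. At $j=k$ we have $\Delta_k=0$ and $\alpha_k\le\alpha$. Hence $h^\star\asymp k+kL/\log(1+\varepsilon/(\alpha L))$, which gives the first and third rows.
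- **Geometric.** The normalized tail has entropy at most $\log k+O(1)$, so $\Delta_j\asymp\alpha_jL$ with $\alpha_j\asymp e^{-j/k}$. Every admissible $j$ is at least $k$, and the denominator in Law 2 is $O(j/k)$. So $h^\star\gtrsim kL$. The choice $j=\lceil2k\log(L/\varepsilon)\rceil$ attains this order.
- **Zipf.** Here constants also depend on $a$. The normalized tail has entropy at most $\log(k+j)+O(1)$, so $\Delta_j\asymp\alpha_jL$ with $\alpha_j\asymp(k/(k+j))^{a-1}$. Admissible indices start at the order $j_0=k(L/\varepsilon)^{1/(a-1)}$. Their cost is of order $j+jL/\log(1+(j/j_0)^{a-1})$, whose minimum is of order $j_0L$. ∎

*Proof of Corollary 3.* Let $kL\le h'\le d/2$. The index $k$ gives $\Phi(p,h')\le2\alpha kL^2/h'$. An index $j<k/2$ has $\Delta_j\gtrsim L\ge kL^2/h'$. An index $k/2\le j\le h'$ has interference at least $\alpha_jjL^2/h'\ge\alpha kL^2/(4h')$. Apply Theorem 1 with $A=3$, for which the additive error is negligible. ∎

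*Proof of Corollary 4.* Put mass $1-1/L$ on one token and spread the rest evenly over $\lceil d^{1-\eta/2}\rceil$ others. For large $d$ the entropy is at most $1$, so the perplexity is below $3$ and $\Delta_0\ge L-1$. For $1\le k\le Cd^{1-\eta}$ we have $\alpha_k\ge1/(2L)$, and hence $\Delta_k\ge\eta/5$. Theorem 1 gives the first claim.

For the second, take $k=1$ and $\alpha=1/2$ in Corollary 3. The entropy is at least $L/2$ by concavity. Dimensions $h<CL$ are covered by the trivial bound $\mathcal L\le L$. ∎

*Proof of Proposition 5.* The sublevel and superlevel sets of a monotone readout lie in $\mathcal H$, so Lemma 9 applies. The last $N$ ranks have $p_j\le m$, and hence $\Psi(p_j,m)\le m\le2/d$. By (P2), $\Delta_N\le4\,\mathbb ED+2N/d$, which is the lower bound.

For the upper bound, let $k=\lfloor h/2\rfloor$ and give token $x$ the row $(x,x^2,\dots,x^h)$, as in [1, 13]. Up to an additive constant, the logits can be any polynomial of degree at most $2k$. Take a distribution with support $S$, where $|S|\le k$, and let $P$ be the polynomial of degree below $|S|$ that interpolates its log-probabilities. The softmax of

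$$
P(x)-T\prod_{x'\in S}(x-x')^2
$$

converges to that distribution as $T\to\infty$.

Finally, let $\bar p=\alpha_k/(d-k)$. The vector $(p_1,\dots,p_k,\bar p,\dots,\bar p)$ is a mixture of the uniform distribution, with weight $d\bar p\le1$, and a distribution on at most $k$ tokens. Its loss is $\Delta_k$. ∎
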